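# How Much Ignorance Can an Empirical Test Detect?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some tests accept the true theory and cannot be passed by an expert who knows nothing. We determine how much more than nothing a test can demand.

Outcomes are binary. An expert knows the probability of the next outcome after some histories and is blind after the others. On every path that he considers possible, the share of blind periods has lower limit at least $a$ and upper limit at least $b$, where $a\le b$. A single Borel test, which accepts the truth with probability one, exposes all such experts with $a+b>1$. If $a+b\le 1$, then every Borel test that accepts the truth with probability one is passed, with probability one, by some such expert. What this expert knows depends on the test. His blind periods may form a fixed set of upper density one.

Without randomization, the condition for passing becomes $b\le 1/2$. It follows that no Borel test which accepts the truth and includes a weak calibration check can make randomization useless. Under the continuum hypothesis, a non-Borel test can.

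## 1. Introduction

An empirical test of a theory is also a test of its author. When the theory survives, we credit the author with knowledge. This paper asks how much credit is due.

Let each period produce an outcome, 0 or 1. An expert, Bob, announces at the outset a probability measure on sequences of outcomes. A tester, Alice, compares this theory with the data. She wants a correct theory to pass, and Bob knows her test.

No single theory is calibrated on all data (Oakes (1985)). Yet Foster and Vohra (1998) showed that Bob can draw his forecasts at random so that they are almost surely calibrated whatever happens. Similar results hold for finite tests (Sandroni (2003)), for tests that ignore forecasts about the future (Olszewski and Sandroni (2008)), and for Borel tests that use only the forecasts made along the realized path (Shmaya (2008)).

These results all restrict the test, and they must. Dekel and Feinberg (2006) used the continuum hypothesis to obtain a test on which every randomization fails for some data. Olszewski and Sandroni (2006, 2009a) dispensed with that hypothesis and built an explicit Borel test with the same property, the global category test. An expert who is sure to pass it must know something about the data. This leaves open how much he must know, and whether a better test could demand more.

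We measure ignorance by counting periods. Bob knows the probability of the next outcome after some histories. After the others he is *blind*: any probability is possible. He has *ignorance* $(a,b)$ if, on every path compatible with what he knows, the share of blind periods has lower limit at least $a$ and upper limit at least $b$. The false expert of the literature has ignorance $(1,1)$. Alice does not know what Bob knows, or when he is blind. She would like one test that exposes every expert with a given degree of ignorance.

Our main result is that, among Borel tests that accept the truth with probability one, such a test exists if and only if

$$a+b>1. \tag{1.1}$$

A single test works for all pairs that satisfy (1.1). For every other pair, each of these tests is passed by a suitably informed expert on all the paths that he considers possible. The tests may use counterfactual forecasts and infinitely many observations.

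Two cases stand out. The first is $a=b=1/2$. For any test that accepts the truth, some expert who is blind in half of the periods passes by announcing a fair coin. The second is $a=0$ and $b=1$. For any Borel test that accepts the truth, some expert passes although, again and again, he has been blind in nearly all periods so far.

The second expert may have to randomize. A weak consequence of calibration, which we call the majority test, defeats every countable list of theories when $b>1/2$. Hence the gain from randomization found by Foster and Vohra persists under every Borel strengthening of the majority test that accepts the truth. Under the continuum hypothesis, a non-Borel strengthening eliminates that gain. So explicit tests can replace the continuum hypothesis in defeating complete ignorance, but not in making randomization useless.

Earlier positive results for restricted classes of processes fix the class and then design the test (Olszewski and Sandroni (2009b), Al-Najjar, Sandroni, Smorodinsky and Weinstein (2010), Pomatto (2021)). Here the test comes first, as it must when Bob's information is private. The order matters. If Alice knew when Bob is blind, she could apply the global category test to the outcomes of those periods alone.

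Our construction uses a fixed point and a small random perturbation, as do Kakade and Foster (2008) for calibration. Fixed points were used against tests earlier by Levin (1976). Those arguments need continuity or semicontinuity, which a general Borel test lacks. The main technical step is a fixed point theorem for a class of discontinuous maps (lemma 4). Its proof joins the cup product argument of Lusternik and Schnirelmann to a partition theorem of the kind proved by Di Prisco and Todorcevic (2003) and Shelah and Zapletal (2011).

Section 2 gives the definitions. Section 3 treats ignorance in half of the periods and constructs the test for (1.1). Section 4 states the main impossibility result. Section 5 studies the value of randomization, and section 6 concludes. Section 7 contains the proofs.

## 2. Tests and Partial Theories

Let $\Omega=\{0,1\}^{\infty}$ be the set of *paths*, with the product topology. A *history* $h$ is a finite sequence of outcomes, $|h|$ is its length, and $C(h)$ is the set of paths that extend it. The first $t$ outcomes of a path $s$ form the history $s|t$.

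A *theory* is a Borel probability measure $P$ on $\Omega$. Its *forecast* after $h$ is the conditional probability that the next outcome is 1, taken to be $1/2$ if $P(C(h))=0$. Any assignment of forecasts to histories defines a theory. The set $\Delta(\Omega)$ of theories has the weak* topology. A *random generator of theories* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$.

**Definition 1.** *A test is a function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$ that is Borel in each variable separately. It is a Borel test if it is jointly Borel.*

The *acceptance set* of $P$ is $A_P=\{s:T(s,P)=1\}$. One test is *harder* than another if each of its acceptance sets is contained in the corresponding set of the other.

**Definition 2.** *A test accepts the truth with probability $1-\varepsilon$ if $P(A_P)\ge 1-\varepsilon$ for every theory $P$.*

Throughout, $0\le\varepsilon<1$. Following Olszewski and Sandroni (2006), we call

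$$R_\zeta=\{s:\ \zeta\{P:s\in A_P\}=0\}$$

the *revelation set* of $\zeta$.

### 2.1. Passing tests with partial knowledge

**Definition 3.** *A partial theory is a function $\varphi$ from some set of histories to $[0,1]$. It is deterministic if its values lie in $\{0,1\}$.*

Bob knows that 1 has probability $\varphi(h)$ after each $h$ in the domain of $\varphi$, and he knows nothing else. A *completion* of $\varphi$ is a theory obtained by assigning forecasts to the remaining histories. A path is *consistent* with $\varphi$ if it never takes an outcome to which $\varphi$ gives probability zero. Under any completion, almost every path is consistent.

Period $t$ is *blind* on $s$ if $s|(t-1)$ is outside the domain of $\varphi$. Let $N_t(s)$ be the number of blind periods among the first $t$.

**Definition 4.** *Let $0\le a\le b\le1$. A partial theory has ignorance $(a,b)$ if every consistent path $s$ satisfies*

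$$\liminf_{t\to\infty}\frac{N_t(s)}t\ge a\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{N_t(s)}t\ge b.$$

*It has fixed dates if all consistent paths have the same blind periods.*

**Definition 5.** *A test can be passed from $\varphi$ with probability $p$ if some random generator $\zeta$ satisfies $\zeta\{P:s\in A_P\}\ge p$ for every path $s$ consistent with $\varphi$. A test exposes $\varphi$ if, for every $\zeta$, there is a completion of $\varphi$ under which almost every path lies in $R_\zeta$.*

For $p>0$ the two properties exclude each other. When the domain of $\varphi$ is empty, they reduce to the usual notions of a test that can be ignorantly passed and a test that cannot be manipulated.

## 3. Knowing Half of the Data

We begin with a limit that applies to all tests, Borel or not.

**Proposition 1.** *Let $T$ accept the truth with probability $1-\varepsilon$. There is a deterministic partial theory with fixed dates and ignorance $(1/2,1/2)$ such that the fair coin theory passes $T$ on every consistent path.*

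The next result shows that one half cannot be improved.

**Proposition 2.** *There is a Borel test that accepts the truth with probability one and exposes every partial theory that has ignorance $(a,b)$ for some pair with $a+b>1$.*

Thus, if the share of blind periods converges to a constant, the threshold is exactly one half. When the share oscillates, the two propositions leave open all pairs with $b>1/2$ and $a+b\le1$.

### 3.1. Intuition of Propositions 1 and 2

Imagine that Nature chooses the outcomes in blind periods and that an ally of Bob chooses the others. The ally wants the path to stay in the acceptance set of the fair coin. If turns are assigned by coin tosses, the ally has a winning strategy with the same probability that a random path is accepted. So some schedule of density one half is winning, and the winning strategy is a partial theory.

The counting fact used here (lemma 1) is known. See Anstee, Rónyai and Sali (2002), Salo and Törmä (2014), and the random-turn games of Peres, Schramm, Sheffield and Wilson (2007).

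If $a+b>1$, take $\rho$ between $1-a$ and $b$. By choosing ones, Nature can push the frequency of ones above $\rho$. By choosing zeros, she can hold it below $\rho$ for as long as she likes. Alice derives from Bob's theory deadlines for the next visit above $\rho$, and Nature outwaits them. This use of deadlines is the idea behind the global category test.

## 4. Concealing Ignorance from Borel Tests

We now show that no Borel test improves on proposition 2.

**Proposition 3.** *Fix $a\in[0,1/2)$ and $\delta\in(0,1-\varepsilon)$. Let $T$ be a Borel test that accepts the truth with probability $1-\varepsilon$. There is a deterministic partial theory $\varphi$ with ignorance $(a,1-a)$ from which $T$ can be passed with probability $1-\varepsilon-\delta$. If $\varepsilon=0$, the probability can be taken to be one. If $a=0$, then $\varphi$ can be taken to have fixed dates.*

Take $a=\varepsilon=0$. There is then a set of dates of upper density one on which Nature may write any sequence at all. At the other dates, the outcome is a function of the past that Bob knows. He passes almost surely, whatever she writes.

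Little randomization is involved. By (7.3) below, all the theories that Bob may draw are within $\delta$ of one fixed theory in total variation.

### 4.1. Intuition of Proposition 3

Bob announces a slight random perturbation of a theory $Q$. Let $U(h)$ be the probability that he is rejected if the data follow $Q$ after $h$. His ally wants to keep $U$ low while surrendering many periods to Nature.

Time is divided into long stretches, in which $Q$ is a fair coin, and long windows. In the stretches, the ally can surrender half of the periods, as in proposition 1. He can also afford to surrender an entire window if no sequence of outcomes in it raises $U$ by much. Call such a window quiet.

We choose $Q$ so that, in every window, it puts a definite probability on the sequences that raise $U$ the most. This probability does not depend on the length of the window. Since $U$ is a martingale under $Q$, a window that is not quiet must then also contain a sequence that lowers $U$ by a definite amount. The ally selects it. As $U$ cannot fall below zero, a quiet window must eventually come.

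The difficulty is that $U$ depends on $Q$, so $Q$ must be a fixed point. The perturbation makes $U$ continuous in any finite number of forecasts. It does not control how $U$ depends on the tail of the theory, and dependence on tails can destroy fixed points, as in Peleg (1969).

We therefore build $Q$, stage by stage, as the average of a large committee of theories. Only one member of each committee has to solve the fixed point equation. A partition theorem gives a compact set of committees on which $U$ is continuous. A topological argument shows that this set still leaves one member of each committee enough freedom to solve the equation.

## 5. Neutralizing Randomization

Manipulation is possible because a random theory can pass on far more paths than any list of theories. Alice may want to remove this advantage altogether.

**Definition 6.** *A test neutralizes randomization if, for every $\zeta$, there are countably many theories whose acceptance sets cover $\Omega\setminus R_\zeta$.*

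The global category test has this property.[^1] The question is whether the property can be combined with an ordinary statistical requirement.

[^1]: The proof of proposition 6 in Olszewski and Sandroni (2006) covers $\Omega\setminus R_\zeta$ by a fixed dense sequence of paths $s^1,s^2,\dots$, which are always accepted, and by countably many sets $\Omega\setminus\bigcup_iC(s^i|m_i)$. Each such set is accepted for a theory that puts mass $2^{-i}$ on a path in $C(s^i|m_i)\setminus\{s^i\}$, for every $i$.

An outcome *surprises* a theory if it is 1 after a forecast of at most $1/2$, or 0 after a forecast above $1/2$. The *majority test* accepts a theory when the upper limit of the frequency of surprises is at most $1/2$. It is Borel, and it accepts the truth with probability one by the strong law for martingales. A calibration test that checks the forecasts in $[0,1/2]$ and in $(1/2,1]$ separately is harder than the majority test.

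**Proposition 4.** *Let $\varphi$ have ignorance $(a,b)$ with $b>1/2$. For any countable set of theories, there is a completion of $\varphi$ under which, almost surely, all of them fail the majority test.*

Apply proposition 3 with $a=0$. No consistent path lies in the revelation set of the resulting generator. By proposition 4, any countably many theories all fail the majority test on some consistent path. This gives the following.

**Corollary 1.** *A Borel test that accepts the truth with probability $1-\varepsilon>0$ and is harder than the majority test does not neutralize randomization.*

Under the continuum hypothesis, the conclusion fails for non-Borel tests.

**Proposition 5.** *Assume the continuum hypothesis. For every Borel test that accepts the truth with probability $1-\varepsilon$, there is a harder test that accepts the truth with the same probability and neutralizes randomization.*

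The five propositions combine as follows.

**Corollary 2.** *Let $0\le a\le b\le 1$, and consider tests that accept the truth with probability one.*

*(i) Every such Borel test can be passed with probability one from some partial theory with ignorance $(a,b)$ if and only if $a+b\le1$.*

*(ii) If Bob must announce a single theory, the condition in (i) becomes $b\le1/2$.*

*(iii) If Bob may randomize, but non-Borel tests are allowed and the continuum hypothesis holds, the condition in (i) becomes $b\le1/2$.*

Part (i) follows from propositions 1, 2 and 3, and part (ii) from propositions 1 and 4. Part (iii) follows from propositions 1 and 4 once proposition 5 is applied to the majority test.

### 5.1. Intuition of Propositions 4 and 5

Proposition 4 adapts the argument of Oakes (1985). Nature takes the theories in turn and surprises each of them in every blind period.

Proposition 5 uses the ordering device of Sierpiński (1934), in the spirit of Dekel and Feinberg (2006). List paths and theories so that each has countably many predecessors. A theory can be rejected, at no cost, on all earlier paths that it gives probability zero. Each path is then accepted for only countably many theories, apart from those that have an atom on it.

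## 6. Conclusion

A test can establish that an expert knows something, but there is an exact limit to how much. Borel tests that accept the truth can expose all experts with ignorance $(a,b)$ precisely when $a+b>1$. The pairs with $b>1/2$ and $a+b\le1$ are what randomization gains for the expert.

The knowledge in propositions 1 and 3 is tailored to the test, and the windows surrendered in proposition 3 are very far apart. The results therefore bound what a test can guarantee; they do not describe a typical expert. Two questions remain. We have obtained fixed dates only at the two ends of the frontier $a+b=1$, and have not determined the region for fixed dates. We also do not know whether proposition 5 holds without an additional axiom.

## 7. Proofs

Let $g:\{0,1\}^L\to\mathbb R$ and $z\in\{0,1\}^L$. Consider the game with perfect information in which outcome $j$ is chosen by a maximizer of $g$ if $z_j=1$, and by a minimizer if $z_j=0$. We call $z$ a *schedule* and denote the value of the game by $v_z(g)$.

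**Lemma 1.** *The average of $v_z(g)$ over all schedules equals the average of $g$.*

**Proof:** Let $g_0$ and $g_1$ be the functions obtained by fixing the first outcome. For a schedule $z'$ of length $L-1$, the values $v_{1z'}(g)$ and $v_{0z'}(g)$ are the larger and the smaller of $v_{z'}(g_0)$ and $v_{z'}(g_1)$. Hence their sum is $v_{z'}(g_0)+v_{z'}(g_1)$. The claim follows by induction on $L$. ■

**Proof of Proposition 1:** Let $\lambda$ be the fair coin theory. Its acceptance set contains a closed set $F$ with $\lambda(F)>0$. For $|h|=L$, let $g_L(h)=0$ if $C(h)$ meets $F$, and $g_L(h)=1$ otherwise. Put

$$Z_L=\{z\in\Omega:v_{z|L}(g_L)=0\}.$$

These sets decrease in $L$, and $\lambda(Z_L)\ge\lambda(F)$ by lemma 1. So their intersection has positive measure and contains a sequence $z$ in which ones have density $1/2$.

For this schedule, the strategies of the minimizer that ensure $g_L=0$ form a nonempty closed subset of the compact space of pure strategies. These subsets decrease in $L$, so one strategy lies in all of them. Let $\varphi$ be that strategy, defined on the histories $h$ with $z_{|h|+1}=0$. Since $F$ is closed, every consistent path lies in $F$. ■

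**Proof of Proposition 2:** For rational $\rho\in(0,1)$, let $H_\rho(s)$ be the set of $t$ such that the frequency of ones in $s|t$ exceeds $\rho$. Let $f_{P,\rho}(t)$ be the least $t'\ge t$ with

$$P\{s: H_\rho(s)\text{ is infinite and misses }[t,t']\}\le2^{-t}.$$

This number exists because the events decrease to the empty set as $t'$ grows. It is Borel in $P$.

Reject $P$ on $s$ if, for some rational $\rho$, the set $H_\rho(s)$ is infinite and misses $[t,f_{P,\rho}(t)]$ for infinitely many $t$. This is a Borel test. By the Borel–Cantelli lemma, it accepts the truth with probability one.

Let $\varphi$ have ignorance $(a,b)$ with $a+b>1$. Fix $\zeta$ and a rational $\rho\in(1-a,b)$. Choose integers $f(t)\ge t$ with $\zeta\{P:f_{P,\rho}(t)>f(t)\}\le2^{-t}$. For $\zeta$-almost every $P$, we have $f_{P,\rho}(t)\le f(t)$ for all large $t$.

Complete $\varphi$ by letting Nature alternate between two phases. In the first, she chooses 1 in every blind period, until a period $m$ of that phase belongs to $H_\rho$. In the second, she chooses 0 in every blind period through period $f(m^2)$.

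Almost every path $s$ is consistent and follows this rule. On such a path each first phase ends, because $b>\rho$. So $H_\rho(s)$ is infinite. If a first phase ends at $m$ and $m^2\le t\le f(m^2)$, the frequency of ones in $s|t$ is at most

$$\frac{m+t-N_t(s)}t\le\frac1m+1-\frac{N_t(s)}t.$$

For large $m$ this is below $\rho$. Thus $H_\rho(s)$ misses $[m^2,f(m^2)]$ for infinitely many $m$, and $s\in R_\zeta$. ■

The proof of proposition 3 needs three more lemmas. For $B\subset\Delta(\Omega)\times\Omega$, write $B(P)$ for the section at $P$. If $B$ is Borel, then $(P,Q)\mapsto Q(B(P))$ is Borel (Kechris (1995), Theorem 17.25).

**Lemma 2.** *Let $B\subset\Delta(\Omega)\times\Omega$ be Borel and let $\alpha>0$. There is a Borel set $O\supset B$ with open sections such that $P(O(P))\le P(B(P))+\alpha$ for every $P$.*

**Proof:** Consider the Borel sets $B$ with the following property. For each $\alpha>0$ there are Borel sets $F\subset B\subset O$, with closed and open sections respectively, such that $P(O(P)\setminus F(P))<\alpha$ for all $P$.

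This class contains the products of Borel sets with cylinders and is closed under complements. Given $B_1,B_2,\dots$ in the class, choose $F_i$ and $O_i$ for $\alpha2^{-i}$, and put $O=\bigcup_iO_i$. Let $m(P)$ be the least $m$ with

$$P\Big(O(P)\setminus\bigcup_{i\le m}F_i(P)\Big)<\alpha.$$

This is a Borel function of $P$. The set with sections $F(P)=\bigcup_{i\le m(P)}F_i(P)$ shows that $\bigcup_iB_i$ is in the class. Hence the class contains all Borel sets. ■

Let $\Gamma_1,\Gamma_2,\dots$ be finite sets. A *stem* of length $m\ge0$ is an element of $\Gamma_1\times\dots\times\Gamma_m$. Let $M_n$ be the number of stems of length less than $n$. Let $\nu_n$ be a monotone and subadditive function on the subsets of $\Gamma_n$, with $\nu_n(\emptyset)=0$. For an integer $k\ge0$, call $B\subset\Gamma_n$ *$k$-large* if

$$\log_2\nu_n(B)\ge4^{kM_n}.$$

The next lemma is a variant of the partition theorem of Shelah and Zapletal (2011). We prove the form that we need. The proof follows the scheme of Galvin and Prikry (1973) and uses the halving device of Rosłanowski and Shelah (1999).

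**Lemma 3.** *Suppose that each $\Gamma_n$ is $n$-large. Given countably many real Borel functions on $\prod_n\Gamma_n$, there are sets $B_n\subset\Gamma_n$ with $\nu_n(B_n)\ge2$ such that all the functions are continuous on $\prod_nB_n$.*

**Proof:** A *box* is a product $B=\prod_nB_n$ in which every factor is $0$-large and, for each $k$, all but finitely many factors are $k$-large.

Call a set $A\subset\prod_n\Gamma_n$ *regular* if the following holds for every box $B$ and all $m\ge0$ and $k\ge1$. If $B_n$ is $k$-large for all $n>m$, then there is a box $B'\subset B$ such that $B'_n=B_n$ for $n\le m$, $B'_n$ is $(k-1)$-large for $n>m$, and $A\cap B'$ is open and closed in $B'$.

Step 1: Open sets are regular.

Fix an open set $A$ and $B,m,k$ as above. For $n>m$, let $k_n$ be the largest integer for which $B_n$ is $k_n$-large. Then $k_n\ge k$ and $k_n\to\infty$. We shall shrink the sets $B_n$, $n>m$, and update numbers $\alpha_n$ and $\beta_n$, always keeping

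$$\log_2\nu_n(B_n)\ge\alpha_n+\beta_n.$$

Start with $\alpha_n=0$ and $\beta_n=4^{k_nM_n}$.

Treat the stems of length at least $m$ one at a time, in order of length. For a stem $p$ of length $l$, first halve $\beta_n$ for all $n>l$. Then ask whether there are sets $B_n^*\subset B_n$, $n>l$, with

$$\log_2\nu_n(B_n^*)\ge\alpha_n+\beta_n\qquad\text{and}\qquad\{p\}\times\prod_{n>l}B_n^*\subset A.$$

If so, call $p$ *good* and replace $B_n$ by $B_n^*$ for $n>l$. If not, replace $\alpha_n$ by $\alpha_n+\beta_n$ for $n>l$. Both operations preserve the required inequality.

Each coordinate $n$ is updated at most $M_n$ times. From now on $B_n,\alpha_n,\beta_n$ denote the final values. We have

$$\beta_n\ge2^{-M_n}4^{k_nM_n}\ge M_n+4^{(k_n-1)M_n}.$$

Every stem $p$ of length $l\ge m$ has two properties.

(a) If $p$ is good, then $\{p\}\times\prod_{n>l}B_n\subset A$.

(b) If $\{p\}\times\prod_{n>l}B^*_n\subset A$ for some sets $B_n^*\subset B_n$ with $\log_2\nu_n(B_n^*)\ge\alpha_n$, then $p$ is good.

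To see (b), suppose that $p$ is not good. Then each final $\alpha_n$ is at least the threshold used when $p$ was treated, so the sets $B_n^*$ would have made $p$ good.

For $n>m$, classify the elements $\gamma\in B_n$ by the set of stems $p$ of length $n-1$ for which $(p,\gamma)$ is good. There are at most $2^{M_n}$ classes. By subadditivity, one class $B'_n$ satisfies

$$\log_2\nu_n(B'_n)\ge\alpha_n+\beta_n-M_n\ge\alpha_n+4^{(k_n-1)M_n}.$$

With $B_n'=B_n$ for $n\le m$, this defines a box $B'$ whose factors beyond $m$ are $(k-1)$-large.

Suppose that $n>m$ and $(p,\gamma)$ is good for one $\gamma\in B_n'$. Then it is good for all $\gamma\in B'_n$, and (a) and (b) imply that $p$ is good.

Now let $x\in A\cap B'$. Since $A$ is open, (b) shows that all long initial segments of $x$ are good. Descending, the initial segment of length $m$ is good. By (a), every point of $B'$ with this initial segment lies in $A$. So $A\cap B'$ is open and closed in $B'$.

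Step 2: Let $A_1,A_2,\dots$ be regular, let $k\ge0$, and let $B$ be a box whose factors beyond $m$ are $k$-large. Then there is a box $B'\subset B$, with the same first $m$ factors and with $k$-large factors beyond $m$, in which every $A_i$ is relatively open and closed.

Put $B^0=B$ and $m_0=m$. Choose $m_i>m_{i-1}$ so that the factors of $B^{i-1}$ beyond $m_i$ are $(k+i+1)$-large. By regularity, there is a box $B^i\subset B^{i-1}$ with the same first $m_i$ factors, and with $(k+i)$-large factors beyond $m_i$, in which $A_i$ is relatively open and closed. Then $B'=\bigcap_iB^i$ is as required.

Step 3: All Borel sets are regular.

Regularity is preserved by complements. Given a sequence of regular sets, Step 2 yields a box in which their union agrees with an open set. Step 1, applied in that box, shows that the union is regular.

Finally, apply Step 2 with $B=\prod_n\Gamma_n$ and $m=k=0$ to the preimages of rational open intervals under the given functions. ■

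We now state the fixed point theorem. Let $\mathbb T=\mathbb R/2\mathbb Z$. Given positive integers $c_n,d_n$ and a number $L_n>0$, let

$$Y_n=(\mathbb T^{d_n})^{c_n},\qquad Y=\prod_{n\ge1}Y_n.$$

Each $Y_n$ has the maximum metric, and $Y$ has the product topology. A point $y_n\in Y_n$ consists of $c_n$ *members* $y_{n,i}\in\mathbb T^{d_n}$. Let $\Gamma_n$ be a finite cover of $Y_n$ by open balls of radius $2^{-n}/L_n$, and define $M_n$ as above. Note that $M_n$ depends only on $\Gamma_1,\dots,\Gamma_{n-1}$.

**Lemma 4.** *Suppose that $\log_2c_n\ge4^{nM_n}$ for all $n$. Let $\mathcal V$ be a countable family of real Borel functions on $Y$, each satisfying*

$$|V(y)-V(y')|\le\sum_nL_n\operatorname{dist}(y_n,y_n').\tag{7.1}$$

*Then there are a nonempty compact set $K\subset Y$ and indices $i_n\le c_n$ such that:*

*(i) every $V\in\mathcal V$ is continuous on $K$;*

*(ii) for all continuous maps $\Phi_n:K\to\mathbb R^{d_n}$, $n\ge1$, some $y\in K$ satisfies $y_{n,i_n}=\Phi_n(y)\pmod 2$ for every $n$.*

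The sum in (7.1) may diverge, so (7.1) does not imply continuity on $Y$.

**Proof:** We use singular cohomology with coefficients in $\mathbb Z/2$, and three standard facts (Hatcher (2002), Chapter 3).

- If two classes vanish on open sets $W$ and $W'$ respectively, their cup product vanishes on $W\cup W'$.
- A cross product of nonzero classes is nonzero.
- The torus $\mathbb T^d$ has a nonzero class in degree $d$, its top class, while $\mathbb T^d$ minus a point has none.

Step 1: Construction of $K$.

Let $\omega_{n,i}$ be the pullback to $Y_n$ of the top class of $\mathbb T^{d_n}$ under $y_n\mapsto y_{n,i}$. For $B\subset\Gamma_n$, let $W(B)$ be the union of the balls in $B$. Put $\nu_n(\emptyset)=0$ and, for nonempty $B$,

$$\nu_n(B)=1+\max\Big\{|I|:\ I\subset\{1,\dots,c_n\},\ \prod_{i\in I}\omega_{n,i}\ne0\text{ on }W(B)\Big\}.$$

The empty product is 1. This function is monotone, and $\nu_n(\Gamma_n)=c_n+1$.

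It is also subadditive. Let $B$ and $B'$ be nonempty. A set $I$ with at least $\nu_n(B)+\nu_n(B')$ elements splits into two parts whose products vanish on $W(B)$ and $W(B')$ respectively. So the product over $I$ vanishes on $W(B\cup B')$.

For $V\in\mathcal V$, $m\ge1$, and $z$ in a countable dense subset of $Y_1\times\dots\times Y_m$, define a Borel function on $\prod_n\Gamma_n$ by

$$V_{m,z}(\gamma)=V(z,\dot\gamma_{m+1},\dot\gamma_{m+2},\dots),$$

where $\dot\gamma_n$ is the center of the ball $\gamma_n$. Lemma 3 gives sets $B_n$ such that all these functions are continuous on $\prod_nB_n$. Since $\nu_n(B_n)\ge2$, some class $\omega_{n,i_n}$ is nonzero on $W(B_n)$. Let

$$K=\prod_n\overline{W(B_n)}.$$

Step 2: Proof of (i).

Let $y^j\to y$ in $K$. It suffices to show that $V(y^j)\to V(y)$ along a subsequence. Choose $\gamma^j\in\prod_nB_n$ so that each $y_n^j$ lies in the closure of $\gamma^j_n$, and pass to a subsequence with $\gamma^j\to\gamma$. Then each $y_n$ lies in the closure of $\gamma_n$. By (7.1),

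$$|V(y^j)-V_{m,z}(\gamma^j)|\le\sum_{n\le m}L_n\operatorname{dist}(y_n^j,z_n)+2^{-m},$$

and likewise for $y$ and $\gamma$. Since $V_{m,z}(\gamma^j)\to V_{m,z}(\gamma)$,

$$\limsup_j|V(y^j)-V(y)|\le2\sum_{n\le m}L_n\operatorname{dist}(y_n,z_n)+2^{1-m}.$$

The right side can be made arbitrarily small by choosing $m$ and then $z$.

Step 3: Proof of (ii).

Fix $m$. Regard $W=W(B_1)\times\dots\times W(B_m)$ as a subset of $K$ by fixing the later coordinates. Define maps on $W$ by

$$\pi(y)=(y_{n,i_n})_{n\le m},\qquad\Phi(y)=(\Phi_n(y))_{n\le m}.$$

The map $\pi$ takes values in a torus. It pulls the top class back to the cross product of the classes $\omega_{n,i_n}$, which is nonzero on $W$.

The maps $\pi-\theta\Phi$, $0\le\theta\le1$, form a homotopy. So $\pi-\Phi$ also pulls the top class back to a nonzero class. It therefore cannot omit the point 0 of the torus.

Hence the first $m$ equations in (ii) have a solution in $K$. Their solution sets are closed and decrease in $m$, so by compactness all the equations have a common solution. ■

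**Proof of Proposition 3:** Put $\eta_k=\delta2^{-k-2}$ for $k\ge1$, so that $\sum_k\eta_k=\delta/4$.

Step 1: Epochs.

Fix an integer $t_0>16/\delta$. For $k\ge1$, let

$$r_k=t_{k-1}^2,\quad t_k=\lceil r_k/(2a)\rceil\quad\text{if }a>0;\qquad r_k=t_{k-1},\quad t_k=t_{k-1}^2\quad\text{if }a=0.$$

*Epoch* $k$ consists of a *stretch*, the periods $t_{k-1}+1,\dots,r_k$, followed by a *window*, the periods $r_k+1,\dots,t_k$. Stretches are empty if $a=0$. Since $t_k\ge16t_{k-1}$, induction gives $t_{k-1}>2k/\eta_k$ for all $k$.

Step 2: A family of theories.

We group consecutive epochs into *stages* and define the data of lemma 4 recursively. Stage $n$ will consist of the periods $\tau_n+1,\dots,\tau_{n+1}$, where $\tau_1=t_0$.

Suppose that the earlier stages and the covers $\Gamma_1,\dots,\Gamma_{n-1}$ are defined. Put

$$c_n=2^{4^{nM_n}},\qquad G_n=\frac{4(n+1)c_n}{\eta_n}.$$

Let stage $n$ consist of the next $E_n$ epochs, where $E_n$ is an integer greater than $2^{\tau_n}G_n$.

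Consider all pairs $(h,u)$ such that $|h|=r_k$ and $|u|=t_k-r_k$ for some epoch $k$ of this stage. Let $d_n$ be their number, and index the coordinates of $\mathbb T^{d_n}$ by them. Given $y_n\in Y_n$, let $w_i(h,u)\in[0,1]$ be the distance from the $(h,u)$ coordinate of $y_{n,i}$ to 0. Define the probability that the window is filled with $u$ after $h$ by

$$Q_y(u\mid h)=\frac1{c_n}\sum_{i=1}^{c_n}\frac{w_i(h,u)+2^{-|u|}}{1+\sum_vw_i(h,v)}.\tag{7.2}$$

These probabilities are positive and sum to one over $u$. They determine forecasts $q_y(h')$ for the periods in the windows of stage $n$. The forecasts are Lipschitz functions of $y_n$, and they lie in $[\kappa_n,1-\kappa_n]$ for some $\kappa_n>0$ independent of $y_n$.

Put $\sigma_n=\kappa_n\eta_n/(2\tau_{n+1})$. Choose $L_n>0$ so that

$$\Big(1+\frac1{2\sigma_n}\Big)\sum_{h'}|q_y(h')-q_{y'}(h')|\le L_n\operatorname{dist}(y_n,y'_n),$$

where the sum covers those finitely many forecasts. Choose the cover $\Gamma_n$. This completes stage $n$.

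For $y\in Y$, let $Q_y$ be the theory given by (7.2) in windows and by the forecast $1/2$ elsewhere. Let $\zeta_y$ draw a theory by adding, to each forecast of $Q_y$ in a window of stage $n$, an independent number uniform on $[-\sigma_n,\sigma_n]$.

In stage $n$, this multiplies the probability of each outcome by at least $1-\sigma_n/\kappa_n$. Moreover, $\sum_n\tau_{n+1}\sigma_n/\kappa_n=\delta/8$. So every theory $P$ that is drawn satisfies

$$P(A)\ge(1-\delta/8)\,Q_y(A)\tag{7.3}$$

for all cylinders $A$, and hence for all Borel sets $A$.

Step 3: Conditional probabilities of rejection.

By lemma 2, there is a Borel set $O_1$ with open sections $O_1(P)\supset\Omega\setminus A_P$ such that $P(O_1(P))\le\varepsilon+\delta/8$.

If $\varepsilon>0$, let $O_j$ be empty for $j\ge2$. If $\varepsilon=0$, choose for each $j\ge2$ a Borel set $O_j$ with open sections $O_j(P)\supset\Omega\setminus A_P$ such that

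$$P(O_j(P))\le\frac{\eta_j}2\min\{Q_y(C(h)):y\in Y,\ |h|=\tau_j\}.$$

The minimum is positive. For every history $h$, define

$$V_j(y,h)=\int Q_y\big(O_j(P)\mid C(h)\big)\,d\zeta_y(P).$$

By (7.3),

$$V_1(y,\emptyset)\le\varepsilon+\delta/4,\qquad V_j(y,h)\le\eta_j\quad\text{if }j\ge2\text{ and }|h|=\tau_j.\tag{7.4}$$

Each $V_j(\cdot,h)$ is Borel, since $Q_y$ and the perturbed theory depend continuously on $y$ and on the perturbations.

It also satisfies (7.1). Indeed, $|V_j(y,h)-V_j(y',h)|$ is at most the total variation distance between $\zeta_y$ and $\zeta_{y'}$, plus that between $Q_y(\cdot\mid C(h))$ and $Q_{y'}(\cdot\mid C(h))$. Couple the perturbed forecasts one at a time, and then couple the outcomes one at a time. A forecast $q_y(h')$ in a window of stage $n$ contributes at most $|q_y(h')-q_{y'}(h')|/(2\sigma_n)$ to the first distance, and at most $|q_y(h')-q_{y'}(h')|$ to the second. The choice of $L_n$ gives (7.1).

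Step 4: The fixed point.

Apply lemma 4 to the functions $V_j(\cdot,h)$, and put $U_n=V_1+\dots+V_n$. For each pair $(h,u)$ of stage $n$, let

$$\Phi_n(y)(h,u)=\max\Big\{0,\ 1-\frac2{\eta_n}\Big[\max_{|v|=|u|}U_n(y,hv)-U_n(y,hu)\Big]\Big\}.$$

These functions are continuous on $K$ and take values in $[0,1]$. So there is $y\in K$ such that $w_{i_n}(h,u)=\Phi_n(y)(h,u)$ for all $n$ and all pairs $(h,u)$ of stage $n$.

Fix this $y$ and drop it from the notation. Each $U_n(h)$ is a martingale under $Q$ with values in $[0,n]$.

Let $h$ be the history at the start of a window of stage $n$. Call the window *quiet* after $h$ if $U_n(hu)\le U_n(h)+\eta_n$ for every $u$ that fills it. We claim that, if the window is not quiet,

$$\min_uU_n(hu)\le U_n(h)-\frac{\eta_n}{4c_n}.\tag{7.5}$$

The weight $w_{i_n}(h,u)$ equals 1 at a maximizer of $U_n(hu)$. By (7.2), the set of $u$ with $w_{i_n}(h,u)>0$ therefore has conditional probability $p\ge1/(2c_n)$. On this set, $U_n(hu)>U_n(h)+\eta_n/2$. The martingale property gives

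$$(1-p)\Big[U_n(h)-\min_uU_n(hu)\Big]\ge p\,\eta_n/2,$$

which implies (7.5).

Step 5: The partial theory.

We say which periods are blind and which outcomes $\varphi$ prescribes in the others. In the first $t_0$ periods, it prescribes a history $h$ with $U_1(h)\le U_1(\emptyset)$.

*Stretches.* Suppose that the stretch of epoch $k$, in stage $n$, starts after $h$. Let $g(v)=U_n(hv)$ for $|v|=r_k-t_{k-1}$. Since $Q$ is a fair coin in the stretch, the average of $g$ is $U_n(h)\le n\le k$. By lemma 1 and Markov's inequality, a fraction at least $\eta_k/(k+\eta_k)\ge\eta_k/(2k)$ of the schedules $z$ satisfy

$$v_z(g)\le U_n(h)+\eta_k.\tag{7.6}$$

Consider also the condition

$$z_1+\dots+z_j\ge j/2-(t_{k-1}+j)^{3/4}\quad\text{for all }j\le r_k-t_{k-1}.\tag{7.7}$$

By Hoeffding's inequality, the fraction of schedules that violate (7.7) is at most

$$\sum_{t>t_{k-1}}e^{-2\sqrt t}\le\sum_{t>t_{k-1}}t^{-2}\le\frac1{t_{k-1}}<\frac{\eta_k}{2k}.$$

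So some schedule $z$, depending on $h$, satisfies both conditions. Make the maximizer's periods blind, and let $\varphi$ follow an optimal strategy of the minimizer in the others. Then $U_n$ rises by at most $\eta_k$ over the stretch.

*Windows.* One window in each stage will be entirely blind. In every other window, $\varphi$ prescribes a sequence $u$ that minimizes $U_n(hu)$, with ties broken lexicographically. This does not raise $U_n$.

Suppose for a moment that all windows of stage $n$ are prescribed in this way. The stretches raise $U_n$ by less than 1 in total, and $0\le U_n\le n$. By (7.5), every consistent path through the stage then meets at most $G_n$ windows that are not quiet.

If $a>0$, make the first quiet window of the stage blind. It exists because $E_n>G_n$.

If $a=0$, there are no stretches. So the fully prescribed path through the stage is determined by the history at $\tau_n$. There are $2^{\tau_n}$ such histories, and $E_n>2^{\tau_n}G_n$. Hence some window is quiet on all these paths. Make that window blind. In this case $\varphi$ has fixed dates.

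In both cases the blind window is quiet, and so it raises $U_n$ by at most $\eta_n$.

Step 6: Bob passes.

Let $s$ be consistent with $\varphi$. By Step 5 and (7.4),

$$U_{n+1}(s|\tau_{n+1})\le U_n(s|\tau_n)+\sum_{k\text{ in stage }n}\eta_k+\eta_n+\eta_{n+1}.$$

Since $U_1(s|\tau_1)\le\varepsilon+\delta/4$, we obtain $U_n(s|\tau_n)\le\varepsilon+\delta$ for all $n$.

If $s\in O_j(P)$, then $C(s|t)\subset O_j(P)$ for all large $t$, because $O_j(P)$ is open. Fatou's lemma gives

$$\zeta\{P:s\in O_j(P)\}\le\liminf_nV_j(s|\tau_n).$$

Summing over $j$, we obtain

$$\sum_{j\ge1}\zeta\{P:s\in O_j(P)\}\le\varepsilon+\delta.$$

The first term is at least the probability that Bob is rejected on $s$. So he passes with probability at least $1-\varepsilon-\delta$. If $\varepsilon=0$, every term is at least the probability of rejection, which must then be zero.

Step 7: The partial theory has ignorance $(a,1-a)$.

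Fix a consistent path. If $a=0$, each blind window gives $N_{t_k}\ge t_k-\sqrt{t_k}$. There are infinitely many blind windows, so the upper limit of $N_t/t$ is 1.

Let $a>0$. By (7.7), for $t$ in the stretch of epoch $k$,

$$N_t\ge N_{t_{k-1}}+(t-t_{k-1})/2-t^{3/4}.\tag{7.8}$$

Since $t_{k-1}=\sqrt{r_k}$, this gives $N_{r_k}\ge r_k/2-o(r_k)$. Also $r_k/t_k\to2a$. Hence, throughout the window of epoch $k$,

$$N_t/t\ge N_{r_k}/t_k\ge a-o(1).$$

In particular $N_{t_{k-1}}\ge(a-o(1))t_{k-1}$. By (7.8) and $a<1/2$, the bound $N_t/t\ge a-o(1)$ also holds throughout the stretches.

Finally, if the window of epoch $k$ is blind, then

$$N_{t_k}\ge t_k-r_k/2-o(r_k)=(1-a-o(1))\,t_k.$$

This happens once in every stage. ■

**Proof of Proposition 4:** Fix $\rho\in(1/2,b)$ and list the theories so that each appears infinitely often. Nature devotes one phase to each entry. In the phase for $P$, she chooses in every blind period the outcome that surprises $P$. The phase ends with its first period in which the overall frequency of surprises for $P$ exceeds $\rho$.

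This rule defines a completion of $\varphi$. On a consistent path that follows the rule, every phase ends, because $b>\rho$. So, for each theory on the list, the frequency of surprises exceeds $\rho$ infinitely often. ■

**Proof of Proposition 5:** By the continuum hypothesis, we can enumerate the paths as $s^\beta$ and the theories as $P^\alpha$, without repetition, where $\alpha$ and $\beta$ range over the countable ordinals. Let $A_P$ be the acceptance sets of the given test. For $P=P^\alpha$, put

$$A'_P=A_P\setminus\{s^\beta:\beta\le\alpha,\ P(\{s^\beta\})=0\}.$$

We have removed a countable $P$-null set. So $A_P'$ is Borel and $P(A'_P)=P(A_P)$.

Fix $s=s^\beta$. The set $\{P:s\in A'_P\}$ is the union of the Borel set

$$\{P:s\in A_P,\ P(\{s\})>0\}$$

and a subset of the countable set $\{P^\alpha:\alpha<\beta\}$. In particular it is Borel, so the sets $A'_P$ define a test.

Suppose that $\zeta\{P:s\in A'_P\}>0$. Then either $s\in A'_P$ for some atom $P$ of $\zeta$, or $s$ is an atom of the theory $\int P\,d\zeta(P)$. There are only countably many atoms of each kind. In the second case, $s$ is accepted for the theory that puts probability one on $s$, because $\varepsilon<1$. Hence countably many acceptance sets cover $\Omega\setminus R_\zeta$. ■

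## References

[1] Al-Najjar, N., A. Sandroni, R. Smorodinsky and J. Weinstein (2010), "Testing Theories with Learnable and Predictive Representations," *Journal of Economic Theory* **145**, 2203–2217.

[2] Anstee, R., L. Rónyai and A. Sali (2002), "Shattering News," *Graphs and Combinatorics* **18**, 59–73.

[3] Dekel, E. and Y. Feinberg (2006), "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies* **73**, 893–906.

[4] Di Prisco, C. and S. Todorcevic (2003), "Souslin Partitions of Products of Finite Sets," *Advances in Mathematics* **176**, 145–173.

[5] Foster, D. and R. Vohra (1998), "Asymptotic Calibration," *Biometrika* **85**, 379–390.

[6] Galvin, F. and K. Prikry (1973), "Borel Sets and Ramsey's Theorem," *Journal of Symbolic Logic* **38**, 193–198.

[7] Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press.

[8] Kakade, S. and D. Foster (2008), "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences* **74**, 115–130.

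[9] Kechris, A. (1995), *Classical Descriptive Set Theory*, Springer.

[10] Levin, L. (1976), "Uniform Tests of Randomness," *Soviet Mathematics Doklady* **17**, 337–340.

[11] Oakes, D. (1985), "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association* **80**, 339.

[12] Olszewski, W. and A. Sandroni (2006), "Strategic Manipulation of Empirical Tests," working paper, version of May 10.

[13] Olszewski, W. and A. Sandroni (2008), "Manipulability of Future-Independent Tests," *Econometrica* **76**, 1437–1466.

[14] Olszewski, W. and A. Sandroni (2009a), "A Nonmanipulable Test," *Annals of Statistics* **37**, 1013–1039.

[15] Olszewski, W. and A. Sandroni (2009b), "Strategic Manipulation of Empirical Tests," *Mathematics of Operations Research* **34**, 57–70.

[16] Peleg, B. (1969), "Equilibrium Points for Games with Infinitely Many Players," *Journal of the London Mathematical Society* **44**, 292–294.

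[17] Peres, Y., O. Schramm, S. Sheffield and D. Wilson (2007), "Random-Turn Hex and Other Selection Games," *American Mathematical Monthly* **114**, 373–387.

[18] Pomatto, L. (2021), "Testable Forecasts," *Theoretical Economics* **16**, 129–160.

[19] Rosłanowski, A. and S. Shelah (1999), "Norms on Possibilities I: Forcing with Trees and Creatures," *Memoirs of the American Mathematical Society* **141**, no. 671.

[20] Salo, V. and I. Törmä (2014), "Playing with Subshifts," *Fundamenta Informaticae* **132**, 131–152.

[21] Sandroni, A. (2003), "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory* **32**, 151–159.

[22] Shelah, S. and J. Zapletal (2011), "Ramsey Theorems for Product of Finite Sets with Submeasures," *Combinatorica* **31**, 225–244.

[23] Shmaya, E. (2008), "Many Inspections Are Manipulable," *Theoretical Economics* **3**, 367–382.

[24] Sierpiński, W. (1934), *Hypothèse du Continu*, Monografje Matematyczne, Warsaw.
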